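# Low Tucker Rank Makes Separable Diffusion Observable from Finitely Many Fixed Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed functional Tucker models recover a field from a few fixed sensors by combining a low-rank ansatz with a PDE residual. Neither ingredient alone controls the field between the sensors. A rank-one function can vanish on any finite array, and a solution of the heat equation on a square or cube can vanish there at all times. We prove that the two ingredients together do control the field, for linear diffusion equations with smooth separable coefficients on a $d$-dimensional box with Dirichlet conditions. For almost every placement of $w_d(R)\le R^{d-1}$ point sensors, all solutions of Tucker rank at most $R$ satisfy a Lipschitz final-state observability inequality, from any set of times of positive measure. The factors are unknown and arbitrary in $L^2$. The count $w_d(R)$, the size of the largest antichain in $\{1,\dots,R\}^d$, is optimal over this class of equations. For the heat equation on the cube, the exact threshold is a lattice-point count. Consequently, with $2r$ generic sensors in 2D or $3r^2$ in 3D, the final-time error of a rank-$r$ reconstruction is bounded linearly by its sensor misfit, its PDE residual, and the rank-$r$ approximation error of the true initial state.

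## 1 Introduction

A fixed sensor array records a physical field many times but always at the same few places. Everything reported between the sensors must therefore come from prior knowledge. The basic theoretical question is which priors suffice, and how many sensors they require.

Functional Tucker models write the field as a small core tensor contracted with one-dimensional factor functions [2, 3]. The PhysFTM method of Liu et al. [1] adds a PDE residual, intended to remove the ambiguity left by the sensors. Its theory does not yet describe this mechanism. The error bound in [1] does not involve the equation, and it assumes independent sampling locations, which its authors note is different from their fixed-sensor protocol.

Control theory suggests that the equation cannot help enough. On a square or a cube, every finite array misses some eigenfunction of the Laplacian, so the heat equation is not observable from finitely many points [5]. Eigenvalue multiplicity is not the only obstacle. In dimension three and higher, even Hölder stability fails for every operator considered here (Proposition 1).

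We show that a bound on the Tucker rank removes both obstacles. For linear separable diffusion and almost every sufficiently large finite array $X$,

$$
\|u(T)\|_{L^2}\le C\int_E|u(t,X)|\,dt
$$

holds for all solutions of rank at most $R$. Here $E\subset(0,T)$ is any set of observed times of positive measure. These solutions form an infinite-dimensional nonlinear set, and no bandwidth, smoothness or incoherence is assumed of their factors.

The paper makes three contributions. 1) We prove this inequality with a number of sensors that depends only on $R$ and $d$ (Theorem 1). 2) We find the optimal number over the class of separable equations, and the exact threshold for the heat equation on the cube (Theorem 2). 3) We deduce that, for $d\le3$, sensor misfit and PDE residual control the error at off-sensor locations and missing frames. We also obtain a nearly parametric statistical rate for exactly low-rank solutions in every dimension (Corollaries 1 and 2).

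## 2 Related Work

**Functional tensor reconstruction.** Continuous Tucker representations were developed for data recovery in [2] and for sparsely observed dynamics in [1, 3]. The analysis in [1] gives the rate $n^{-s/(2s+d)}$ from $n$ independent sampling locations, where $s$ measures smoothness. Dynamical sampling of tensor-valued states is studied in [11] for finite-dimensional t-product systems.

**Observability of the heat equation.** In one dimension, a single point observes the heat equation under an arithmetic condition on its position [4]. In higher dimensions, positive results use infinite observation sets. These include sets of positive measure [7], sets of large Hausdorff dimension [5, 6], and special low-dimensional product sets [5]. To our knowledge, no final-state inequality from finitely many points was known for solutions of bounded Tucker rank. Our last step, from a band-limited estimate to the full inequality, is the Lebeau–Robbiano strategy [15] in the telescoping form of Miller [16] and Phung and Wang [17].

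**From low rank to sparsity.** Observability of sparse states of finite-dimensional systems is treated in [10]. The closest idea to ours is due to Roth [8] and Forbes and Shpilka [9]: the first nonzero antidiagonal of a rank-$R$ matrix has at most $R$ nonzero entries. With circles in place of antidiagonals, this already gives uniqueness on the square. That argument needs exact zeros, and [9] treats only noiseless data. Our task is to obtain a linear bound that is uniform over all frequencies. For this we use maximal-volume submatrices [12], a choice of good times modeled on Wiman–Valiron theory [13], and a replacement of large weights by small ones in the spirit of Frank and Tardos [14].

## 3 Observability of Low-Rank Fields

### 3.1 Problem setup

**Separable diffusion.** Let $d\ge2$ and $D=(0,1)^d$. Other boxes reduce to this one by rescaling. We consider real solutions of

$$
\partial_tu+\mathcal Lu=0,\qquad u|_{\partial D}=0,\qquad
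\mathcal L=\sum_{a=1}^d\mathcal L_a,\qquad
\mathcal L_a=-\partial_a\big(\alpha_a(x_a)\partial_a\big)+V_a(x_a),
\tag{1}
$$

where $\alpha_a>0$ and $V_a\ge0$ are smooth on $[0,1]$. The equation of the Heat3D benchmark in [1] is the case $d=3$, $\mathcal L=-0.01\Delta$.

Let $(\lambda_{a,l},\phi_{a,l})_{l\ge1}$ be the normalized eigenpairs of $\mathcal L_a$ in increasing order. Those of $\mathcal L$ are

$$
\lambda(k)=\sum_a\lambda_{a,k_a},\qquad \phi_k=\bigotimes_a\phi_{a,k_a},\qquad k\in\mathbb N^d.
$$

We write $\|\cdot\|$ for the norm of $L^2(D)$ and $[K]=\{1,\dots,K\}$.

**Fixed sensors and missing frames.** An array is a tuple $X=(\mathbf x_1,\dots,\mathbf x_m)\in D^m$. Its reading at time $t$ is $u(t,X)=(u(t,\mathbf x_i))_{i\le m}$, with Euclidean norm $|u(t,X)|$. Readings are available only for $t$ in a set $E$.

**Tucker rank.** A function has *rank at most $R$* if it lies in $U_1\otimes\dots\otimes U_d$ for some subspaces $U_a\subset L^2(0,1)$ of dimension at most $R$. Since $e^{-t\mathcal L}=\bigotimes_ae^{-t\mathcal L_a}$, the flow preserves this property. We say that a solution has rank at most $R$ if its initial state does. A difference of two functions of rank at most $r$ has rank at most $2r$.

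**Grid multiplicity.** An *$R$-grid* is a set $S_1\times\dots\times S_d\subset\mathbb N^d$ with all $|S_a|\le R$. Let $\mu(R)$ be the least integer with the following property: for some $\gamma\in(0,1]$, every $R$-grid contains at most $\mu(R)$ indices $k$ with $\lambda(k)$ in any given closed interval of length $2\gamma$.

Let $w_d(R)$ be the largest coefficient of $(1+z+\dots+z^{R-1})^d$. Then

$$
w_2(R)=R,\qquad w_3(R)=\lceil3R^2/4\rceil,\qquad w_d(R)\le R^{d-1}.
$$

Theorem 2 below shows that $\mu(R)\le w_d(R)$ for every operator in (1).

### 3.2 Reconstruction guarantees

The proofs are in Appendices A and B.

**Theorem 1 (Low-rank observability).** *Let $\mathcal L$ be as in (1) and $m\ge\mu(R)$. For almost every $X\in D^m$ the following holds. For every $T>0$ and every measurable $E\subset(0,T)$ of positive measure, there is a constant $C$ such that*

$$
\|u(T)\|\le C\int_E|u(t,X)|\,dt
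\tag{2}
$$

*for all solutions of (1) of rank at most $R$. For $E=(0,T)$ one may take $C=\exp(C'(1+T^{-b}))$, where $b=b(d,R)$ and $C'$ does not depend on $T$.*

The time $T$ need not be observed. It may lie in a block of missing frames, provided that a set of earlier times of positive measure was observed.

In both corollaries we take $m\ge\mu(2r)$ and an array $X$ as in Theorem 1 with $R=2r$. Thus $2r$ sensors suffice in 2D and $3r^2$ in 3D. For comparison, recovering one frame without the equation needs $r^d$ sensors even when the factors are known.

**Corollary 1 (The losses control the off-sensor error).** *Let $d\le3$ and let $T,E$ be as above. Let $u$ and $\hat u$ be mild solutions, with Dirichlet conditions and $L^2$ initial states, of*

$$
\partial_tu+\mathcal Lu=g,\qquad \partial_t\hat u+\mathcal L\hat u=g+f,\qquad f,g\in L^1(0,T;L^2(D)).
$$

*If $\hat u(0)$ has rank at most $r$, then*

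$$
\|\hat u(T)-u(T)\|\le C\Big(\int_E|\hat u(t,X)-u(t,X)|\,dt+\int_0^T\|f(t)\|\,dt+\inf_{\operatorname{rank}v\le r}\|u(0)-v\|\Big),
$$

*with $C$ independent of $u,\hat u,f,g$.*

The three terms are the sensor misfit, the PDE residual of $\hat u$, and the approximation error. The true field need not have low rank, and $\hat u$ need not minimize anything.

**Corollary 2 (Noisy discrete frames).** *Fix $0<T_0<T_1$ and $T>T_0$. Let $\mathcal F$ be the class of solutions of (1) of rank at most $r$ with $\|u(0)\|\le M_0$. Suppose that $u\in\mathcal F$ is read on $X$ at $n\ge2$ times in $[T_0,T_1]$, with independent centered errors of variance at most $\sigma^2$. Let $h$ be the length of the longest subinterval of $[T_0,T_1]$ without a frame. Let $\hat u$ minimize the sum of squared misfits over $\mathcal F$ to within $1$. There are $c,C>0$, independent of $u$ and of the frames, such that*

$$
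\mathbb E\|\hat u(T)-u(T)\|^2\le C\,h\log n\qquad\text{whenever }h\log^2n\le c.
$$

For equispaced frames the error is $O(\sqrt{\log n/n})$ in every dimension, while the array stays fixed.

### 3.3 Outline of the argument

A low-rank solution that evolves for a long time concentrates on an $R$-grid of frequencies, and generic sensors detect such sparse fields. The difficulty is that waiting is expensive. At frequency $K$, waiting for a time $s$ loses a factor $e^{-csK^2}$, which is too much for (2).

We avoid this loss in three steps.

1. At a well-chosen time, the coefficients are concentrated in at most $R$ short frequency windows per mode.
2. On these windows, the eigenvalues can be replaced by much smaller separable exponents, without changing the difference between any two nearby eigenvalues.
3. A filter in imaginary time isolates one spectral band of the readings. On that band, analytic continuation simulates a long evolution under the small exponents.

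The resulting loss is exponential only in a power of $\log K$, so dissipation absorbs it.

## 4 Model Analysis

**The number of sensors is sharp.** Call a nonzero solution *invisible* to $X$ if $u(t,X)=0$ for all $t>0$. The proofs for this section are in Appendix C.

**Theorem 2 (Sensor complexity).**

1. *Every operator in (1) satisfies $\mu(R)\le w_d(R)$.*
2. *For each $d$ and $R$ there is an operator in (1) for which every array of fewer than $w_d(R)$ sensors has an invisible solution of rank at most $R$.*
3. *For $\mathcal L=-\kappa\Delta$, $\mu(R)$ equals the largest number $\nu_d(R)$ of points of an $R$-grid on a sphere centered at the origin. Every array of fewer than $\nu_d(R)$ sensors has an invisible solution of rank at most $R$. Moreover, $\nu_2(R)=R$ and $\nu_d(R)\ge\max(R,R^{d-2}/d)$.*

On the cube there is therefore no intermediate regime. Below $\nu_d(R)$ sensors, uniqueness fails for every array. From $\nu_d(R)$ on, (2) holds for almost every array.

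In 2D, every function of rank at most $2r$ is a difference of two of rank at most $r$. Hence exactly $2r$ sensors are needed to distinguish all rank-$r$ heat flows on the square.

**Both components are necessary.** Without the equation, the smooth rank-one field $\phi_{(1,\dots,1)}(\mathbf x)\prod_i(x_1-x_{i,1})$ vanishes on $X$. Without the rank bound, uniqueness fails on the cube because $\nu_d(R)\to\infty$. For $d\ge3$, stability fails even if the spectrum is simple.

**Proposition 1 (No stability without a rank bound).** *Let $d\ge3$. For every operator in (1), every finite array $X$, every $T>0$ and all large $K$, there is a solution with*

$$
\|u(0)\|=1,\qquad \sup_{0\le t\le T}|u(t,X)|\le e^{-cK^d},\qquad \|u(T)\|\ge e^{-CK^2}.
$$

*In particular, no Hölder estimate holds for solutions with $\|u(0)\|\le1$.*

## 5 Conclusion

For linear separable diffusion, bounded Tucker rank makes the final state a Lipschitz function of the readings of finitely many generic fixed sensors. In this setting, the PDE residual does remove the ambiguity that a functional Tucker model leaves between the sensors.

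The result has four limitations. First, the proof uses that the flow preserves rank, so it does not cover the Allen–Cahn or Navier–Stokes benchmarks of [1]. Second, it concerns generic sensor positions and the continuous residual; grid-restricted sensors and finite-difference residuals are not analyzed. Third, the constants depend on the array, our bound for $b(d,R)$ grows very quickly, and we give no efficient algorithm. Fourth, for $d\ge3$ we have not determined the order of growth of $\nu_d(R)$, which is a question about the additive structure of the squares.

## Appendix A. Proof of Theorem 1

Constants $c,C>0$ may depend on $\mathcal L,d,R,m$ and, once it is fixed, on $X$.

**Spectral facts.** The eigenvalues of each $\mathcal L_a$ are positive and simple. The Liouville transformation and the classical asymptotics [18, Chapters 1–2] give $\kappa_a>0$ such that

$$
\lambda_{a,l}=\kappa_al^2+b_{a,l},\quad |b_{a,l}|\le C,\quad \lambda_{a,l}\ge cl^2,\quad
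\lambda_{a,l'}-\lambda_{a,l}\ge c(l'^2-l^2)\quad(l'>l),
\tag{3}
$$

$$
\|\phi_{a,l}^{(j)}\|_\infty\le C_jl^j,\qquad |\phi_{a,l}|+|\phi_{a,l}'|\ge c\ \text{ on }[0,1].
\tag{4}
$$

Solutions extend holomorphically to complex times $z$ with $\operatorname{Re}z>0$. By Cauchy–Schwarz,

$$
\|e^{-z\mathcal L}v\|_\infty\le C(\operatorname{Re}z)^{-d/4}\|v\|.
\tag{5}
$$

A solution is *$K$-band-limited* if its coefficients in the basis $(\phi_k)$ are supported in $[K]^d$. A mode-$a$ *fiber* of a coefficient tensor is obtained by fixing all indices except $k_a$. Rank at most $R$ means that, for each $a$, these fibers lie in one subspace of dimension at most $R$. Restricting the coefficients to a product set preserves this property.

**Generic sensors detect sparse fields.** The following lemma is the only condition we impose on $X$.

**Lemma 1.** *For almost every $X\in D^m$ there is $C$ such that*

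$$
\Big|\sum_{k\in\Sigma}z_k\phi_k(X)\Big|\ge K^{-C}\max_{k\in\Sigma}|z_k|
$$

*for all $K\ge2$, all $\Sigma\subset[K]^d$ with $1\le|\Sigma|\le m$, and all $z\in\mathbb C^\Sigma$.*

*Proof.* First let $f=\sum_lz_l\phi_{a,l}$ be a real combination of at most $m$ eigenfunctions with $l\le K$, and suppose $\max|z_l|=|z_{l_0}|=1$. We claim that

$$
|\{x:|f(x)|\le\epsilon\}|\le K^C\epsilon^{1/(2m)}\qquad(0<\epsilon<1).
\tag{6}
$$

The operator $\prod_{l\ne l_0}(\mathcal L_a-\lambda_{a,l})$ has order at most $2m-2$, and its coefficients are bounded by $K^C$ in $C^1$. By (3), it maps $f$ to a multiple of $\phi_{a,l_0}$ with coefficient at least $c$ in modulus. By (4), $\max_{j\le2m-1}|f^{(j)}(x)|\ge K^{-C}$ at every $x$.

All derivatives of $f$ up to order $2m$ are bounded by $K^C$. Hence $[0,1]$ splits into at most $K^C$ intervals, on each of which $|f^{(j)}|\ge K^{-C}$ for some $j\le2m-1$. If $j\ge1$, the sublevel estimate [19] bounds the contribution of that interval by $C(K^C\epsilon)^{1/j}$. If $j=0$, the interval contributes nothing unless $\epsilon\ge K^{-C}$, in which case (6) is trivial. This proves (6).

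Next let $F$ be a real combination of products of eigenfunctions in $n$ scalar variables. Suppose that each variable involves at most $m$ eigenfunctions, all of index at most $K$, and that the largest coefficient has modulus $1$. Then

$$
|\{|F|<\epsilon^n\}|\le nK^C\epsilon^{1/(2m)}.
$$

Indeed, expand $F$ in the last variable. By induction, one coefficient function has modulus at least $\epsilon^{n-1}$ outside a set of measure $(n-1)K^C\epsilon^{1/(2m)}$. Off that set, apply (6) in the last variable.

This applies to $F=\det[\phi_k(\mathbf x_i)]_{i\le|\Sigma|,\,k\in\Sigma}$ with $n=d|\Sigma|$, since distinct permutations give distinct products, with coefficients $\pm1$. There are at most $K^{dm}$ sets $\Sigma$. Take $\epsilon$ to be a large negative power of $K$. By Borel–Cantelli, for almost every $X$ all these determinants have modulus at least $K^{-C}$ for large $K$. The finitely many remaining ones are almost surely nonzero. The matrix entries are bounded, so Cramer's rule gives the lemma. ∎

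From now on, $X$ satisfies Lemma 1 and $m\ge\mu(R)$.

**Pivots of an evolving subspace.** Let $I$ be a finite set, let $\Lambda:I\to\mathbb R$ be injective, and let $U\subset\mathbb R^I$ be a subspace of dimension $\rho$ with $1\le\rho\le R$. For $v\in U$ put $v_t(l)=e^{-t\Lambda(l)}v(l)$.

Fix a basis of $U$. For $S\subset I$ with $|S|=\rho$, let $\Delta_S(t)$ be the modulus of the minor of the evolved basis on the rows $S$. For $0<\epsilon\le1$, call $S$ an *$\epsilon$-pivot at time $t$* if $\Delta_S(t)\ge\epsilon\max_{S'}\Delta_{S'}(t)$. We list its elements as $S(1),\dots,S(\rho)$ in increasing order of $\Lambda$.

**Lemma 2.**

*(a) If $l$ belongs to no $\epsilon$-pivot at time $t$, then $|v_t(l)|\le R\epsilon\|v_t\|_\infty$ for all $v\in U$.*

*(b) Fix $i\le\rho$ and $y<y'$. Consider the times at which there are $\epsilon$-pivots $S,S'$ with $\Lambda(S(i))\le y$ and $\Lambda(S'(i))\ge y'$. They form a set of diameter at most $2\log(R/\epsilon)/(y'-y)$.*

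*Proof.* If $\Delta_S(t)\ne0$ and $l\notin S$, Cramer's rule gives

$$
v_t(l)=\sum_{l'\in S}\pm\frac{\Delta_{(S\setminus\{l'\})\cup\{l\}}(t)}{\Delta_S(t)}\,v_t(l').
$$

Taking $S$ to be a $1$-pivot proves (a). For any $\epsilon$-pivot $S$ at time $t$, the same formula gives

$$
\|v_t\|_\infty\le(R/\epsilon)\max_{l\in S}|v_t(l)|.
\tag{7}
$$

For (b), let $t<t'$ be two such times. Choose an $\epsilon$-pivot $S$ at time $t$ with $\Lambda(S(i))\le y$, and an $\epsilon$-pivot $S'$ at time $t'$ with $\Lambda(S'(i))\ge y'$. There is a nonzero $v\in U$ that vanishes at

$$
S'(1),\dots,S'(i-1),\ S(i+1),\dots,S(\rho),
$$

because these are at most $\rho-1$ conditions.

By (7) at time $t$, some $l$ with $\Lambda(l)\le y$ has $|v_t(l)|\ge(\epsilon/R)\|v_t\|_\infty$. By (7) at time $t'$, some $l'$ with $\Lambda(l')\ge y'$ has $|v_{t'}(l')|\ge(\epsilon/R)\|v_{t'}\|_\infty$. Therefore

$$
(\epsilon/R)\,e^{-(t'-t)y}\|v_t\|_\infty\le\|v_{t'}\|_\infty\le(R/\epsilon)\,e^{-(t'-t)y'}\|v_t\|_\infty,
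$$

which proves (b). ∎

**Concentration in short windows.** For $K\ge2$ and $0<\tau\le1$, put

$$
H=C_1\tau^{-1}\log K,
$$

where $C_1$ is a sufficiently large constant. In particular, $H\ge1/\tau$, $H$ exceeds any fixed constant that we need, and $CK^C\le e^H$ for each of the finitely many constants $C$ used below.

Given nonempty sets $P_a\subset\mathbb N$, write $\delta(k)=\max_a\operatorname{dist}(k_a,P_a)$.

**Lemma 3.** *Let $u\ne0$ be a $K$-band-limited solution of rank at most $R$. Every time interval of length $\tau$ contains a time $t_0$ with the following property. There are nonempty sets $P_a\subset[K]$ with $|P_a|\le R$ such that the coefficients $c_k$ of $u(t_0)$ satisfy*

$$
|c_k|\le Re^{-\delta(k)/4}\max_{k'}|c_{k'}|\qquad\text{whenever }\delta(k)\ge H.
$$

*Proof.* In mode $a$, apply Lemma 2 with $I=[K]$, $\Lambda(l)=\lambda_{a,l}$, and $U$ the span of the mode-$a$ fibers of $u(0)$. Every mode-$a$ fiber of $u(t)$ has the form $v_t$ with $v\in U$.

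Let $B\ge H/4$ be a power of two. Call $t$ *bad for $(a,B)$* if there are $e^{-B}$-pivots $S,S'$ at time $t$ with $S'(i)-S(i)\ge2B$ for some $i$. In that case $n=\lceil S(i)/B\rceil\in[K]$ satisfies

$$
S(i)\le nB<(n+1)B\le S'(i).
$$

By (3), $\lambda_{a,(n+1)B}-\lambda_{a,nB}\ge cnB^2$. For fixed $i$ and $n$, Lemma 2(b) confines these times to an interval of length $C/(nB)$. Summing over $a,i,n,B$, all bad times are covered by intervals of total length at most $C\log K/H<\tau$.

Choose $t_0$ that is not bad for any $(a,B)$, and let $P_a$ be a $1$-pivot at $t_0$ in mode $a$. Suppose $\delta(k)=\operatorname{dist}(k_a,P_a)\ge H$. Take a power of two $B$ with $2B\le\delta(k)<4B$. No $e^{-B}$-pivot contains $k_a$, since comparing it with $P_a$ would make $t_0$ bad. Lemma 2(a) now gives the bound. ∎

**Replacing the eigenvalues by small exponents.**

**Lemma 4.** *Let $P_a\subset\mathbb N$ be nonempty sets with $|P_a|\le R$. There are a number $M$ with $H\le M\le H^{C(d,R)}$ and functions $q_a:\mathbb N\to\mathbb R$ such that $J=M^{32}$ and $Q(k)=\sum_aq_a(k_a)$ have the following properties.*

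*(a) If $\delta(k),\delta(k')\le J$ and $|\lambda(k)-\lambda(k')|\le J$, then $Q(k)-Q(k')=\lambda(k)-\lambda(k')$.*

*(b) We have $Q\ge-M^3$ everywhere, and*

$$
Q(k)\le M^3\ \text{ if }\delta(k)\le M,\qquad
Q(k)\le M^5\ \text{ if }\delta(k)\le M^2,\qquad
Q(k)\ge2M^3\ \text{ if }\delta(k)>M^2.
$$

*(c) If $l\ne l'$ are both within $M^2$ of $P_a$, then $|q_a(l)-q_a(l')|\ge M^{-6}$.*

*Proof.* Let $\xi\in\mathbb R^N$, with $N\le2dR$, list the numbers $\kappa_ap^2$ and $2\kappa_ap$ for all $a$ and all $p\in P_a$. In mode $a$, write $l=p+j$, where $p$ is a fixed nearest point of $P_a$ to $l$. Let $z_a(l)\in\mathbb Z^N$ have entries $1$ and $j$ in the two coordinates belonging to $(a,p)$, and zeros elsewhere. By (3),

$$
\lambda_{a,l}=\xi\cdot z_a(l)+\kappa_aj^2+b_{a,l}.
\tag{8}
$$

Define

$$
W(B)=\operatorname{span}\{z\in\mathbb Z^N:\ |z|\le B,\ |\xi\cdot z|\le B\}.
$$

Put $B_0=H$ and $B_{i+1}=B_i^{96(N+1)}$. The spaces $W(B_i)$ increase, so $W(B_i)=W(B_{i+1})$ for some $i\le N$. Set $B=B_i$, $M=B^{N+1}$ and $W=W(B)$. Then $W=W(J^3)$.

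Choose an integer basis of $W$ from the spanning set of $W(B)$. Its Gram determinant is at least $1$, and its singular values are at most $\sqrt NB$. Its least singular value is thus at least $(\sqrt NB)^{1-N}$. The inner products of $\xi$ with the basis vectors are at most $B$ in modulus. So the orthogonal projection $\eta$ of $\xi$ onto $W$ satisfies

$$
|\eta|\le(\sqrt NB)^N\le M.
$$

If $z\in\mathbb Z^N\setminus W$, adjoining $z$ to the basis again gives a Gram determinant of at least $1$. Hence

$$
\operatorname{dist}(z,W)\ge B^{-N}\ge1/M.
$$

Both bounds also hold when $W=\{0\}$.

For $\zeta$ in the unit ball of $W^\perp$, define

$$
q_a(l)=(\eta+\zeta)\cdot z_a(l)+\kappa_aj^2+b_{a,l}.
$$

Note that $(\eta+\zeta)\cdot z=\xi\cdot z$ for all $z\in W$.

For (a), put $z=\sum_a(z_a(k_a)-z_a(k'_a))$. Then $|z|\le CJ\le J^3$, and (8) gives $|\xi\cdot z|\le CJ^2\le J^3$. So $z\in W$, which proves (a).

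For (b), use $|q_a(l)-\kappa_aj^2|\le(M+1)(1+|j|)+C$. This yields

$$
c\,\delta(k)^2-CM^2\le Q(k)\le C(\delta(k)^2+M^2),
$$

and (b) follows because $M$ is large.

For (c), choose $\zeta$ uniformly at random and put $z=z_a(l)-z_a(l')$. If $z\in W$, then $|q_a(l)-q_a(l')|=|\lambda_{a,l}-\lambda_{a,l'}|\ge c$. Otherwise $\zeta\cdot z$ has density at most $CM$, so (c) fails for this pair with probability at most $CM^{-5}$. There are at most $CM^4$ pairs, so some $\zeta$ works for all of them. ∎

**Observation at complex times.** This is the main estimate.

**Lemma 5.** *There is $\beta=\beta(d,R)$ with the following property. If $u$ is a $K$-band-limited solution of rank at most $R$, then every time interval of length $\tau$ contains a time $t_0$ such that*

$$
\|u(t_0)\|\le\exp(H^\beta)\sup_{\tau\le\sigma\le3\tau}|u(t_0+\mathrm i\sigma,X)|.
$$

*Proof.* Assume $u\ne0$. Take $t_0,P_a,c_k$ from Lemma 3 and $M,J,q_a,Q$ from Lemma 4. Normalize so that $\max|c_k|=1$. By Lemma 3, this maximum is attained at an index $k^0$ with $\delta(k^0)<H\le M$. Recall that $\tau\ge1/M$ and $CK^C\le e^M$.

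*Step 1: the small exponents make the tensor nearly sparse.* Let

$$
I_a=\{l\in[K]:\operatorname{dist}(l,P_a)\le M^2\},\qquad I=I_1\times\dots\times I_d.
$$

Then $|I_a|\le3RM^2$, and the restriction of $(c_k)$ to $I$ is nonzero and has rank at most $R$. Apply Lemma 2 to the span of its mode-$a$ fibers, with $\Lambda=q_a$ and $\epsilon=e^{-M^2}$.

If two distinct $\epsilon$-pivots exist at some time, their $i$-th elements differ for some $i$. Their $q_a$-values then lie on opposite sides of a gap between consecutive values of $q_a$ on $I_a$. Each gap has length at least $M^{-6}$. By Lemma 2(b), such times are covered by intervals of total length at most

$$
\sum_aR\,|I_a|\cdot2(M^2+\log R)M^6\le CM^{10}.
$$

So there is a time $s\in[1,M^{11}]$ at which every mode has a unique $\epsilon$-pivot $S_a$. Let $\Gamma=S_1\times\dots\times S_d$, which is an $R$-grid.

Put $\tilde c_k=c_ke^{-sQ(k)}$. Let $A=|\tilde c_{k^*}|$ be the maximum of $|\tilde c_k|$ over $I$. Comparing with $k^0$ gives $A\ge e^{-sM^3}$. We claim that

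$$
|\tilde c_k|\le Re^{-M^2}A\qquad\text{for all }k\notin\Gamma.
\tag{9}
$$

For $k\in I\setminus\Gamma$, this is Lemma 2(a). For $k\in[K]^d\setminus I$, Lemma 4(b) gives $|\tilde c_k|\le e^{-2sM^3}\le e^{-M^3}A$. In particular $k^*\in\Gamma$. Moreover,

$$
|c_{k^*}|=Ae^{sQ(k^*)}\ge e^{-2sM^3}\ge e^{-2M^{14}}.
\tag{10}
$$

*Step 2: isolating the band of $k^*$.* Put

$$
\omega_k=\lambda(k)-\lambda(k^*),\qquad
\mathcal B=\{k\in[K]^d:\ \delta(k)\le J,\ |\omega_k|\le J\}.
$$

By Lemma 4(a) and (b),

$$
\omega_k=Q(k)-Q(k^*)\ge-2M^5\qquad(k\in\mathcal B).
\tag{11}
$$

Let $n=\lfloor M^{30}\rfloor$. Suppose, for a contradiction, that the supremum in the lemma is at most $e^{-n/2}$. With $g_k=c_ke^{-2\mathrm i\tau\lambda(k)}$, this says

$$
\Big|\sum_kg_ke^{-\mathrm i\sigma\omega_k}\phi_k(X)\Big|\le e^{-n/2}\qquad(|\sigma|\le\tau).
$$

Convolve in $\sigma$ with the law of a sum of $n$ independent variables, each uniform on $[-\tau/(2n),\tau/(2n)]$. The bound remains valid for $|\sigma|\le\tau/2$. The $k$-th term is multiplied by $\psi(\omega_k)$, where

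$$
\psi(\omega)=\Big(\frac{\sin(\tau\omega/(2n))}{\tau\omega/(2n)}\Big)^n.
$$

We have $\psi(0)=1$ and $|\psi|\le1$. If $|\omega_k|>J$, then $|\psi(\omega_k)|\le(2/M)^n\le e^{-n}$. If $\delta(k)>J$, then $|g_k|\le Re^{-J/4}\le e^{-n}$ by Lemma 3. The terms outside $\mathcal B$ therefore contribute at most $CK^de^{-n}\le e^{-n/2}$. So the entire function

$$
F(z)=\sum_{k\in\mathcal B}\psi(\omega_k)\,g_k\,e^{-z\omega_k}\phi_k(X)
$$

satisfies $|F(\mathrm i\sigma)|\le2e^{-n/2}$ for $|\sigma|\le\tau/2$.

*Step 3: continuation to time $s$.* By (11), $e^{-2M^5z}F(z)$ is bounded by $CK^d\le e^M$ on $\operatorname{Re}z\ge0$. The logarithm of its norm is subharmonic. Seen from any $z$ with $|z-s|\le1/2$, the segment $[-\mathrm i\tau/2,\mathrm i\tau/2]$ has harmonic measure at least $\tau/(8\pi s)\ge M^{-13}$ in this half-plane. The two-constants theorem gives

$$
\log|F(z)|\le4M^{16}+M+M^{-13}\log(2e^{-n/2})\le-M^{17}/4\qquad(|z-s|\le1/2).
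\tag{12}
$$

*Step 4: the sensors detect the sparse part.* Let $\gamma$ be as in the definition of $\mu(R)$, and put

$$
\chi(\omega)=\prod_{k\in\Gamma\cap\mathcal B,\ |\omega_k|>\gamma}(\omega-\omega_k).
$$

This polynomial has degree at most $R^d$, and $|\chi(0)|\ge\gamma^{R^d}$. Its coefficients and its values on $[-J,J]$ are bounded by $(2J)^{R^d}\le e^M$. Consider

$$
Z=\chi(-\partial_z)F(s)=\sum_{k\in\mathcal B}\chi(\omega_k)\psi(\omega_k)\,g_k\,e^{-s\omega_k}\phi_k(X).
$$

By (12) and Cauchy's estimates, $|Z|\le Ce^{M-M^{17}/4}$.

For a lower bound, (11) gives $|g_k|e^{-s\omega_k}=|c_{k^*}|\,|\tilde c_k|/A$ on $\mathcal B$. The only indices of $\Gamma$ that survive in $Z$ have $|\omega_k|\le\gamma$. There are at most $\mu(R)\le m$ of them, and $k^*$ is one. Apply Lemma 1 to these terms and (9) to all the others. With (10), we get

$$
|Z|\ge\big(K^{-C}\gamma^{R^d}-CK^de^{M-M^2}\big)|c_{k^*}|\ge e^{-M}|c_{k^*}|\ge e^{-3M^{14}}.
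$$

The two bounds on $|Z|$ are incompatible because $M$ is large.

Hence the supremum exceeds $e^{-n/2}$. Since $\|u(t_0)\|\le K^{d/2}\le e^M$, the lemma holds with the factor $e^{M+n/2}\le\exp(M^{30})$. This is at most $\exp(H^\beta)$ for some $\beta=\beta(d,R)$. ∎

**Return to real times.** Put $b=\beta+2$.

**Lemma 6.** *There are $\ell_*,C_2>0$ with the following property. Let $0<\ell\le\ell_*$, and let $E\subset[0,\ell]$ be measurable with $|E|\ge3\ell/4$. Then every solution of rank at most $R$ satisfies*

$$
\|u(\ell)\|\le e^{-\ell^{-b}}\|u(0)\|+e^{C_2\ell^{-b}}\int_E|u(t,X)|\,dt.
$$

*Proof.* Put $\tau=\ell/4$ and normalize $\|u(0)\|=1$. We may assume $\|u(\ell)\|>e^{-\tau^{-b}}$, since otherwise the first term suffices.

Let $K=\lceil\tau^{-b}\rceil$, and let $u_K$ be the restriction of $u$ to the frequencies in $[K]^d$. It has rank at most $R$. For small $\tau$ we have $H^\beta\le\tau^{-b}$. By (3) and (5), for $\operatorname{Re}z\ge\tau$,

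$$
\|(u-u_K)(z)\|+|(u-u_K)(z,X)|\le C\tau^{-d/4}e^{-c\tau K^2}\le e^{-3\tau^{-b}}.
$$

The norm of a solution decreases in time, so $\|u_K(t)\|\ge\frac12e^{-\tau^{-b}}$ on $[2\tau,3\tau]$. Lemma 5 on this interval gives a point $z_0\in[2\tau,3\tau]+\mathrm i[\tau,3\tau]$ with

$$
|u(z_0,X)|\ge\tfrac12e^{-2\tau^{-b}}-e^{-3\tau^{-b}}\ge e^{-3\tau^{-b}}.
$$

Let $O=\int_E|u(t,X)|\,dt$. We have $|E\cap[2\tau,4\tau]|\ge\tau$. By Chebyshev's inequality, $|u(t,X)|\le2O/\tau$ on a set $E'\subset[2\tau,4\tau]$ of measure at least $\tau/2$.

The map $z\mapsto(z/\tau-1)^2$ sends the quadrant $\{\operatorname{Re}z>\tau,\ \operatorname{Im}z>0\}$ to the upper half-plane. It sends $E'$ to a subset of $[1,9]$ of measure at least $1$, and it sends $z_0$ into a fixed compact subset of the open half-plane. So the harmonic measure of $E'$ seen from $z_0$ is at least an absolute constant $\theta>0$. By (5) and the two-constants theorem,

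$$
e^{-3\tau^{-b}}\le C\tau^{-d/4}\min(1,2O/\tau)^\theta.
$$

Thus $O\ge e^{-C_2\ell^{-b}}$. Since $\|u(\ell)\|\le1$, the lemma follows. ∎

**Telescoping.** We finish the proof of Theorem 1 as in [16, 17]. Put

$$
f(\ell)=e^{-C_2\ell^{-b}},\qquad q=\big(C_2/(C_2+1)\big)^{1/b}\in(0,1),
$$

so that $f(\ell)e^{-\ell^{-b}}=f(q\ell)$.

Let $t_*\in(0,T)$ be a density point of $E$. Set $t_j=t_*+q^jh$ and $\ell_j=t_j-t_{j+1}$, so that $\ell_{j+1}=q\ell_j$. For small $h>0$ we have $t_0\le T$, $\ell_0\le\ell_*$, and $|E\cap[t_{j+1},t_j]|\ge3\ell_j/4$ for all $j\ge0$.

The flow preserves rank, so Lemma 6 applies on each of these intervals. After multiplying by $f(\ell_j)$, it reads

$$
f(\ell_j)\|u(t_j)\|-f(\ell_{j+1})\|u(t_{j+1})\|\le\int_{E\cap[t_{j+1},t_j]}|u(t,X)|\,dt.
$$

Sum over $j\ge0$. Since $f(\ell_j)\to0$ and $\|u(T)\|\le\|u(t_0)\|$, we obtain (2) with $C=1/f(\ell_0)$. For $E=(0,T)$ we may take $t_*=0$ and $h=\min(T,\ell_*)$, which gives the stated constant. ∎

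## Appendix B. Proofs of the reconstruction bounds

**Proof of Corollary 1.** Let $v$ have rank at most $r$. Write $\hat u-u=w+e$, where

$$
w(t)=e^{-t\mathcal L}(\hat u(0)-v),\qquad
e(t)=e^{-t\mathcal L}(v-u(0))+\int_0^te^{-(t-s)\mathcal L}f(s)\,ds.
$$

For $d\le3$, the function $t^{-d/4}$ is integrable at $0$. Hence (5) gives

$$
\|e(T)\|+\int_0^T|e(t,X)|\,dt\le C\Big(\|v-u(0)\|+\int_0^T\|f(t)\|\,dt\Big).
$$

The solution $w$ has rank at most $2r$. Apply Theorem 1 to $w$, use the triangle inequality, and take the infimum over $v$. ∎

**Proof of Corollary 2.** Let $I=[T_0,T_1]$ and $y(t)=\hat u(t,X)-u(t,X)$. By (5), $y$ is holomorphic and bounded by $CM_0$ on $\operatorname{Re}z\ge T_0/2$. By Bernstein's approximation theorem, there is an $\mathbb R^m$-valued polynomial $p$ with $\sup_I|y-p|\le1/n$. Its degree is at most a deterministic number $q\le C\log n$.

Write $|\cdot|_n$ for the Euclidean norm of the $mn$ sampled values, so that $|y-p|_n\le n^{-1/2}$. Let $\varepsilon$ be the noise vector. Let $\Pi$ be the orthogonal projection onto the samples of polynomials of degree at most $q$. Comparing the misfits of $\hat u$ and $u$ gives

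$$
|y|_n^2\le1+2\langle\varepsilon,y\rangle\le1+2|\Pi\varepsilon|_n(|y|_n+1)+2n^{-1/2}|\varepsilon|_n.
$$

We have $\mathbb E|\Pi\varepsilon|_n^2\le\sigma^2m(q+1)$ and $\mathbb E|\varepsilon|_n\le\sigma\sqrt{mn}$. It follows that $\mathbb E|y|_n^2\le C\log n$, and the same bound holds for $p$.

Partition $I$ according to the nearest frame. The cells have length at most $2h$, so

$$
\|p\|_{L^2(I)}\le\sqrt{2h}\,|p|_n+2h\|p'\|_{L^2(I)}.
$$

The $L^2$ Markov inequality gives $\|p'\|_{L^2(I)}\le Cq^2\|p\|_{L^2(I)}$. The last term above is therefore absorbed when $h\log^2n\le c$. Since $h\ge|I|/(n+1)$, we conclude that $\mathbb E\|y\|_{L^2(I)}^2\le Ch\log n$. Now apply Theorem 1 to $\hat u-u$ with $E=I\cap(0,T)$. ∎

## Appendix C. Proofs of sharpness

**Proof of Theorem 2.** For part 1, choose $2\gamma$ smaller than all the gaps $\lambda_{a,l+1}-\lambda_{a,l}$, which is possible by (3). If $k\ne k'$ and $k\le k'$ coordinatewise, then $\lambda(k')-\lambda(k)>2\gamma$. So the points of an $R$-grid with eigenvalues in an interval of length $2\gamma$ form an antichain in a product of $d$ chains, each with at most $R$ elements. By [20], the largest antichain in $[R]^d$ is a middle layer, which has $w_d(R)$ elements.

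Parts 2 and 3 rest on one observation. Suppose that an $R$-grid contains more than $m$ indices with the same eigenvalue $\lambda$. Then some nonzero combination $v$ of the corresponding eigenfunctions vanishes at all $m$ sensors. The solution $e^{-\lambda t}v$ is invisible and has rank at most $R$.

For part 2, the explicit formulas of [18, Chapter 6] move one Dirichlet eigenvalue of $-\partial^2+V$ to any position strictly between its neighbors, and fix all the others. Starting from $V=0$, they produce smooth potentials. Move the first $R$ eigenvalues in turn to $1,2,\dots,R$, and then add a constant to make $V\ge0$. Use this operator in every mode. On $[R]^d$, the eigenvalue $\lambda(k)$ now depends only on $k_1+\dots+k_d$, so $w_d(R)$ indices share one eigenvalue.

For part 3, we have $\lambda(k)=\kappa\pi^2|k|^2$. Taking $2\gamma<\kappa\pi^2$ shows that $\mu(R)=\nu_d(R)$, and the observation supplies the invisible solution. The circle $k_1^2+k_2^2=5^R$ has $4(R+1)$ lattice points, at least $R$ of which have positive coordinates. Choosing $R$ of them and fixing the other coordinates gives $\nu_d(R)\ge R$. Together with part 1, this gives $\nu_2(R)=R$. Finally, $|k|^2$ takes at most $dR^2$ values on $[R]^d$, so $\nu_d(R)\ge R^{d-2}/d$. ∎

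**Proof of Proposition 1.** Let $q=\lfloor(K^d-1)/m\rfloor$. The $K$-band-limited solutions form a space of dimension $K^d>mq$. So one of them has $\|u(0)\|=1$ and $\partial_t^ju(0,X)=0$ for $0\le j<q$. Its eigenvalues are at most $CK^2$, which gives $\|u(T)\|\ge e^{-CK^2}$. Taylor's formula and (4) give

$$
\sup_{0\le t\le T}|u(t,X)|\le CK^{d/2}\frac{(CK^2T)^q}{q!}\le CK^{d/2}\Big(\frac{eCK^2T}{q}\Big)^q.
$$

Since $d\ge3$, we have $K^2/q\to0$. The right side is therefore at most $e^{-cK^d}$ for large $K$. ∎
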